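# Convergence Limits of Diffusion Normalized Least Mean M-estimate Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The diffusion normalized least mean M-estimate algorithm discards samples whose errors are large relative to a smoothed running median. This work determines how much that rule can cost in convergence speed, for i.i.d. regressors, a fixed connected network with doubly stochastic weights and positive self-weights, and a step size in $(0,2)$. Consider noise-free data and white constant-norm regressors of length $L$ with kurtosis at most $K\in[4,L]$. With the published threshold setting, the worst-case time to halve the mean-square deviation has exact order $LK^{12}$, against $O(L)$ without the threshold. We then show that cooperation itself can slow the algorithm by an unbounded factor. For a white Gaussian-mixture input, in the limit of long filters and weak noise, we derive the learning curve and a critical network size. For suitable mixtures, an isolated node learns a typical system at the usual rate, while every network of two or more identical nodes stalls on a plateau, whatever the system.

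## I. Introduction

Diffusion strategies let the nodes of a network estimate a common parameter vector by alternating local adaptation with averaging [1]. For least mean-square (LMS) updates, this cooperation is known to be safe: the spectral radius of the mean recursion never exceeds that of the non-cooperative one [2, Theorem 1]. For stochastic gradient descent on isotropic Gaussian data, averaging also improves the mean-square rate, because it reduces the gradient noise [3].

Impulsive noise calls for nonlinear updates. The M-estimate filters of Zou, Chan and Ng [4] compare each error with a threshold obtained from a running median, and they have been analyzed for Gaussian inputs [5]. Yu *et al.* [6] brought this design to networks as the diffusion normalized least mean M-estimate (D-NLMM) algorithm. Their analysis replaces the decision to accept a sample by its probability $P_u$. It bounds the mean-square deviation (MSD) using the contraction factor

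$$1-\mu P_u(2-\mu P_u)\lambda_1, \tag{1}$$

where $\mu$ is the step size and $\lambda_1$ is the least eigenvalue of the normalized input covariance [6, Appendix A]. A Gaussian approximation of the error gives $P_u\approx0.99$ when there are no impulses. This suggests that the threshold costs almost nothing relative to diffusion normalized LMS (DNLMS). Their simulations with Gaussian inputs agree, and also show a large gain from cooperation.

A large error can, however, come from an informative regressor, much like a good leverage point in robust regression [7]. The closest rigorous results concern quantile Kaczmarz methods [8]–[10]. These compute the quantile from the full system or from a fresh subsample, and their guarantees use spherical or similarly well-spread regressors. The lower bound in [9] concerns the subsample size needed to exclude corruptions. None of them covers the recursive threshold of [6] or its interaction with a network.

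This work asks how far the two conclusions of [6] can be extended beyond Gaussian inputs. Its contributions are:

1) We prove a mean-square bound for the actual D-NLMM recursion with i.i.d. regressors. The eigenvalue $\lambda_1$ is replaced by an excitation measure $\lambda_r$, where $r$ is a combinatorial index of the threshold. For the main setting of [6], $r=13$.

2) We prove a matching lower bound for noise-free data. Over white constant-norm regressors with kurtosis at most $K\in[4,L]$, the worst-case halving time has order $LK^{r-1}$, except possibly for countably many threshold multipliers.

3) For long filters, weak noise and a Gaussian-mixture input with rare bursts, we find the network size beyond which learning stalls. Stalling can begin at two nodes.

Section II gives the model, and Section III studies the threshold. Section IV contains the main results. Section V works out a numerical example, and Section VI concludes.

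*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}\{\cdot\}$ stacks its arguments, $1[\cdot]$ is an indicator, and $1_B$ is the indicator sequence of a set $B$. The data before time $i$ generate the $\sigma$-field $\mathcal F_i$. The letters $a,A$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on the algorithm parameters and the network.

## II. Signal Model and D-NLMM Algorithm

Node $k\in\{1,\dots,N\}$ observes $u_{k,i}\in\mathbb R^L$ and $d_k(i)=u_{k,i}^{\mathrm T}w^o+v_k(i)$. It forms the error $e_k(i)=d_k(i)-u_{k,i}^{\mathrm T}w_{k,i}$ and updates

$$\psi_{k,i+1}=w_{k,i}+\Delta_{k,i},\qquad \Delta_{k,i}=\mu\chi_k(i)\frac{u_{k,i}e_k(i)}{\|u_{k,i}\|^2},\qquad w_{k,i+1}=\sum_l c_{l,k}\psi_{l,i+1}. \tag{2}$$

The modified Huber function gives $\chi_k(i)=1[e_k^2(i)<\kappa^2\hat\sigma_k^2(i)]$, where

$$\hat\sigma_k^2(i)=\zeta\hat\sigma_k^2(i-1)+(1-\zeta)\,\mathrm{med}\big(e_k^2(i),\dots,e_k^2(i-N_w+1)\big). \tag{3}$$

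We start from $w_{k,0}=0$, with $e_k$ and $\hat\sigma_k$ equal to zero at negative times. Setting $\chi_k\equiv1$ gives DNLMS. Write $\tilde w_{k,i}=w^o-w_{k,i}$ and $\mathrm{MSD}(i)=N^{-1}\sum_k\mathrm E\|\tilde w_{k,i}\|^2$. The following assumptions hold throughout.

*Assumption 1:* The regressors are zero-mean, almost surely nonzero, and i.i.d. over time and nodes. The noise is independent of the regressors, independent across nodes, and i.i.d. over time.

*Assumption 2:* The matrix $C=[c_{l,k}]$ is doubly stochastic and irreducible, with positive diagonal, and $0<\mu<2$. This covers the Metropolis rule used in [6], and also an isolated node ($N=1$).

*Assumption 3:* $N_w=2h-1$ with $h\ge2$, $0<\zeta<1$, and $1<\kappa^2<1/(1-\zeta)$.

We call $N_w=9$, $\zeta=0.99$, $\kappa=2.576$ the *published setting* [6]. It satisfies Assumption 3 with $h=5$.

## III. Properties of the Adaptive Threshold

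### A. A Predictable Form

For a nonnegative sequence $s$, put $\|s\|_\zeta=\sum_j\zeta^j|s_j|$ and

$$\Phi(s_0,s_1,\dots)=(1-\zeta)\sum_{j\ge0}\zeta^j\,\mathrm{med}(s_j,\dots,s_{j+N_w-1}).$$

Then $\hat\sigma_k^2(i)=\Phi(e_k^2(i),e_k^2(i-1),\dots)$.

**Lemma 1.** *The map $\Phi$ is nondecreasing, positively homogeneous, and Lipschitz for $\|\cdot\|_\zeta$. There is a function $\Theta$ of $s=(s_1,s_2,\dots)$ with the same three properties such that*

$$s_0<\kappa^2\Phi(s_0,s)\iff s_0<\Theta(s),\qquad \kappa^2\Phi(0,s)\le\Theta(s)\le A\Phi(0,s). \tag{4}$$

*Proof:* The median is nondecreasing, homogeneous, and 1-Lipschitz for the maximum norm. This gives the properties of $\Phi$. Since $s_0$ enters only the first window, $s_0\mapsto\kappa^2\Phi(s_0,s)$ is a nondecreasing contraction with constant $\kappa^2(1-\zeta)<1$. Its unique fixed point $\Theta(s)$ inherits the three properties and satisfies (4). ∎

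Thus $\chi_k(i)=1[e_k^2(i)<\Theta_k(i)]$, where $\Theta_k(i)=\Theta(e_k^2(i-1),e_k^2(i-2),\dots)$ is $\mathcal F_i$-measurable.

### B. The Opening Number

Define

$$\phi_n=\sup\{\Phi(1_B):0\in B\subset\{0,1,\dots\},\ |B|\le n\},\qquad r=\min\{n:\kappa^2\phi_n>1\}.$$

We call $r$ the *opening number*. It is the least number of equal errors, on a zero background, for which the latest one can be accepted. Since $\phi_1=0$ and $\phi_n\to1$, we have $2\le r<\infty$. The lower bound will need the strict inequality

$$\kappa^2\phi_{r-1}<1, \tag{5}$$

which excludes only countably many values of $\kappa$.

**Lemma 2.** *In the published setting, $r=13$ and (5) holds.*

*Proof:* Call the window $[j,j+8]$ heavy if it contains at least five points of $B$. Then $\Phi(1_B)=(1-\zeta)\sum_{j\text{ heavy}}\zeta^j$. Also,

$$\kappa^2(1-\zeta^{16})<0.99,\qquad \kappa^2(1-\zeta^{17})>1.04.$$

The 13 integers in $[0,24]$ congruent to $0,5,6,7$ or $8$ modulo 9 make the windows $j=0,\dots,16$ heavy. Hence $r\le13$.

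It remains to show that twelve points $p_1<\dots<p_{12}$ make at most 16 windows heavy. Windows whose starting points are congruent modulo 9 are disjoint, so each of the nine classes has at most two heavy windows. If a class has two, the first contains five consecutive members of $p_1,\dots,p_7$, and hence contains $p_3,p_4,p_5$. At most seven windows contain these three points. The total is therefore at most $9+7=16$. ∎

## IV. Performance Analysis

### A. Mean-Square Behavior

For independent copies $u_1,\dots,u_r$ of the regressor, let

$$\lambda_r=\min_{\|x\|=1}\mathrm E\Big\{\min_{1\le j\le r}\frac{(u_j^{\mathrm T}x)^2}{\|u_j\|^2}\Big\}.$$

For one copy this is the eigenvalue $\lambda_1$ in (1). It plays the role that the least singular value over row subsets plays in [8]. Put $\nu_k(i)=|v_k(i)|/\|u_{k,i}\|$ and $\bar\nu=\max_k\mathrm E\,\nu_k^2(i)$.

**Theorem 1.** *If $\lambda_r>0$ and $\bar\nu<\infty$, then for all $i$,*

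$$\mathrm{MSD}(i)\le Ae^{-a\lambda_r i}\|w^o\|^2+A\bar\nu/\lambda_r. \tag{6}$$

*Proof:* The standard energy relation [11], followed by Young's inequality, gives at each node and time

$$\|\tilde w-\Delta\|^2=\|\tilde w\|^2-\Big(\frac2\mu-1\Big)\|\Delta\|^2+\frac{2\mu\chi ev}{\|u\|^2}\le\|\tilde w\|^2-a\|\Delta\|^2+A\nu^2. \tag{7}$$

The combination step satisfies

$$\|\tilde w_{k,i+1}\|^2=\sum_lc_{l,k}\|w^o-\psi_{l,i+1}\|^2-\sum_lc_{l,k}\|\psi_{l,i+1}-w_{k,i+1}\|^2.$$

Let $D_k(i)=\|\Delta_{k,i}\|^2+\|\psi_{k,i+1}-w_{k,i+1}\|^2+\nu_k^2(i)$. Summing over $k$ and using Assumption 2, we obtain

$$\mathrm{MSD}(i+1)\le\mathrm{MSD}(i)-\frac aN\sum_k\mathrm E D_k(i)+A\bar\nu. \tag{8}$$

Choose $B\ni0$ with $|B|=r$, and $\varepsilon\in(0,1)$, such that $\kappa^2\Phi(1_B)(1-\varepsilon)^2>(1+\varepsilon)^2$. Let $\ell=1+\max B$. Fix $k$ and $i$, and set

$$i'=i+\ell-1,\quad x=\tilde w_{k,i},\quad D=\sum_{t=i}^{i'}D_k(t),\quad \alpha_j=|u_{k,i'-j}^{\mathrm T}x|,\quad z=\min_{j\in B}\frac{\alpha_j}{\|u_{k,i'-j}\|}.$$

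For $i\le t\le i'$, the Cauchy–Schwarz inequality gives

$$|e_k(t)-u_{k,t}^{\mathrm T}x|\le\|u_{k,t}\|\big(\|\tilde w_{k,t}-x\|+\nu_k(t)\big)\le\|u_{k,t}\|\sqrt{2\ell D}.$$

We claim that $D\ge az^2$ on the event $\Omega=\{\alpha_0=\min_{j\in B}\alpha_j\}$. This is immediate if $\sqrt{2\ell D}\ge\varepsilon z$. Otherwise $\alpha_0>0$, all errors at lags $j\in B$ satisfy $|e_k(i'-j)|\ge(1-\varepsilon)\alpha_0$, and $|e_k(i')|\le(1+\varepsilon)\alpha_0$. By monotonicity of $\Phi$, the sample at time $i'$ is accepted. Hence $D\ge\|\Delta_{k,i'}\|^2\ge\mu^2(1-\varepsilon)^2z^2$, which proves the claim.

Given $\mathcal F_i$, the $r$ regressors involved are i.i.d., and $z$ is symmetric in them. Therefore

$$\mathrm E\{z^21[\Omega]\mid\mathcal F_i\}\ge r^{-1}\mathrm E\{z^2\mid\mathcal F_i\}\ge r^{-1}\lambda_r\|x\|^2.$$

Summing (8) over the block yields $\mathrm{MSD}(i+\ell)\le(1-a\lambda_r)\mathrm{MSD}(i)+A\bar\nu$. Iterating, and using (8) for an incomplete block, proves (6). ∎

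### B. Worst-Case Convergence Time

Let $\mathcal U(L,K)$ be the set of zero-mean regressor laws with

$$\|u\|^2=L,\qquad \mathrm E\{uu^{\mathrm T}\}=I_L,\qquad \mathrm E(u^{\mathrm T}x)^4\le K\ \text{ for all }\|x\|=1.$$

All of them have $\lambda_1=1/L$. On noise-free data, DNLMS therefore satisfies $\mathrm{MSD}(i)\le(1-\mu(2-\mu)/L)^i\|w^o\|^2$ throughout the class.

Let $T^*(L,K)$ be the supremum, over $\mathcal U(L,K)$ and $w^o\ne0$, of the first time at which noise-free D-NLMM has $\mathrm{MSD}(i)\le\|w^o\|^2/2$.

**Theorem 2.** *If (5) holds, then for $4\le K\le L$,*

$$aLK^{r-1}\le T^*(L,K)\le ALK^{r-1}.$$

*In the published setting the order is $LK^{12}$, which reaches $L^{13}$ at $K=L$.*

*Proof:* For the upper bound, fix a unit vector $x$ and let $p(t)=\mathrm P\{(u^{\mathrm T}x)^2>t\}$. Since $\int_0^\infty p=1$ and $\int_0^\infty2tp(t)\,dt\le K$, we have $\int_0^Kp\ge1/2$. Jensen's inequality gives

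$$\mathrm E\min_{j\le r}(u_j^{\mathrm T}x)^2=\int_0^\infty p^r\ge2^{-r}K^{1-r}.$$

Thus $\lambda_r\ge2^{-r}K^{1-r}/L$, and Theorem 1 applies.

For the lower bound, let $b$ be Bernoulli with mean $1/K$, and let $\epsilon_1,\dots,\epsilon_L$ be independent random signs. Take

$$u=\mathrm{col}\{\sqrt K\,b\epsilon_1,\varrho\epsilon_2,\dots,\varrho\epsilon_L\},\qquad \varrho^2=\frac{L-Kb}{L-1},\qquad w^o=\mathrm{col}\{1,0,\dots,0\}.$$

This regressor is white and has $\|u\|^2=L$. Moreover, $\mathrm E\varrho^4\le4/3$, and $\varrho\le1$ when $b=1$. For a unit vector $x$ with $x_1^2=t$, it follows that

$$\mathrm E(u^{\mathrm T}x)^4\le Kt^2+6t(1-t)+4(1-t)^2\le K.$$

So the law belongs to $\mathcal U(L,K)$.

By (7) and convexity, $\|\tilde w_{k,i}\|\le1$ at all times. Let $x_k(i)$ be the first entry of $\tilde w_{k,i}$, and write

$$e_k(i)=\pm\sqrt K\,b_k(i)x_k(i)+z_k(i),\qquad Y=\sum_{j=0}^i\zeta^jz_k^2(i-j).$$

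Given $\mathcal F_i$, the variable $z_k(i)$ is $\varrho$ times a sum of random signs whose coefficient vector has norm at most one. The inequalities of Khintchine and Minkowski therefore give $\mathrm EY^r\le A$.

Let $B=\{0\le j\le i:b_k(i-j)=1\}$. From $e^2\le(1+\varepsilon)Kb+(1+1/\varepsilon)z^2$ and Lemma 1,

$$\hat\sigma_k^2(i)\le(1+\varepsilon)K\Phi(1_B)+A_\varepsilon Y.$$

By (5), we can choose $\varepsilon\le0.1$ and an integer $J$, and then $\delta\in(0,1/4)$, such that

$$\kappa^2\big[(1+\varepsilon)(\phi_{r-1}+\zeta^J)+A_\varepsilon\delta\big]\le(1-\varepsilon-\sqrt\delta)^2. \tag{9}$$

Suppose that $b_k(i)=1$, $x_k(i)\ge1-\varepsilon$ and $Y\le\delta K$. Then $(1-\varepsilon-\sqrt\delta)\sqrt K\le|e_k(i)|\le2\sqrt K$. If $B$ has fewer than $r$ points below $J+N_w$, then $\Phi(1_B)\le\phi_{r-1}+\zeta^J$, and (9) shows that the sample is rejected. The probability of at least $r$ such points is at most $\binom{J+N_w}{r}K^{-r}$.

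On $\{Y>\delta K\}$ we have $|e_k(i)|\le A\sqrt Y$, and $\mathrm E\{\sqrt Y\,1[Y>\delta K]\}\le(\delta K)^{1/2-r}\mathrm EY^r$. Combining the two cases,

$$\mathrm E\big\{1[x_k(i)\ge1-\varepsilon]\,\chi_k(i)b_k(i)|e_k(i)|\big\}\le AK^{1/2-r}. \tag{10}$$

Adaptation changes $x_k$ by $\mu\chi_kb_k\sqrt K|e_k|/L$ in absolute value, and combination cannot decrease $\min_kx_k$. Let $\tau$ be the first time that this minimum is below $1-\varepsilon$. The changes made before $\tau$ must total more than $\varepsilon$. By (10) and Markov's inequality,

$$\mathrm P\{\tau\le i\}\le AiK^{1-r}/L.$$

For $i\le aLK^{r-1}$ this is at most $1/3$, so $\mathrm{MSD}(i)\ge0.81\cdot\frac23>\frac12$. ∎

### C. Slowdown Caused by Cooperation

The preceding example is slow with or without a network. We now construct one in which the network causes the slowdown. Fix $\gamma>0$ and $q\in(0,1)$, and let

$$u=\mathrm{col}\{b\,z'/\sqrt q,\ z''\}. \tag{11}$$

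Here $b$ is Bernoulli with mean $q$, the vectors $z'$ and $z''$ are standard Gaussian of lengths $\lceil\gamma qn\rceil$ and $n$, and all three are independent. This white regressor models an intermittent source together with a permanent one. During a burst, their energy ratio is about $\gamma$.

We split $w^o=\mathrm{col}\{w',w''\}$ accordingly and take $\|w^o\|=1$. The noise is contaminated Gaussian as in [6], with both component variances at most $\sigma^2\le1$. Constants may now also depend on $\gamma$.

Let $g,g_1,g_2,\dots$ be standard Gaussian and $b_1,b_2,\dots$ be copies of $b$, all independent. Put $G(t)=\mathrm E\{g^21[g^2<t]\}$ and $\eta=\mu/N$. For $X,S\ge0$, define

$$\rho_\beta=\mathrm E\,G\left(\frac{\Theta\big(\{g_j^2(S+b_jX)\}_{j\ge1}\big)}{S+\beta X}\right),\qquad\beta=0,1.$$

Consider the system

$$\begin{aligned}\dot X&=\frac{\rho_1}{1+\gamma}\Big[-2X+\frac{\eta\gamma}{1+\gamma}(X+S)\Big],\\ \dot S&=-(1-q)(2-\eta)\rho_0S+\frac{q\rho_1}{1+\gamma}\Big[-2S+\frac{\eta}{1+\gamma}(X+S)\Big],\end{aligned} \tag{12}$$

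with $X(0)=\|w'\|^2/q$ and $S(0)=\|w''\|^2$. A term containing $\rho_\beta$ is read as zero when $S+\beta X=0$. The quantities $qX$ and $S$ represent the squared errors in the two blocks. Put $W=qX+S$.

**Theorem 3.** *Fix $q$, $\gamma$, the network and a horizon $t_0$. There is a constant $A'$, independent of $n$, $\sigma$ and $w^o$, such that for all large $n$,*

$$\max_{i\le t_0n}\big|\mathrm{MSD}(i)-W(\mu i/n)\big|\le A'\Big(\sigma+\sqrt{\ln n/n}\Big).$$

*Proof:* The argument is given in Appendix A. ∎

To locate the transition in (12), let $\bar\rho(y)=\mathrm E\,G\big(\Theta(\{g_j^2\})/(1+y)\big)$. This function is continuous and positive, and decreases to zero. Define

$$R(y)=\frac{(1+\gamma)\bar\rho(0)}{\bar\rho(y)}-1,\qquad \Gamma(\gamma)=\min_{y>\gamma}\frac{(1+\gamma)\,yR(y)}{y-\gamma},\qquad M_N=\frac{\mu}{2N-\mu}.$$

Since $R\ge\gamma$, the minimized expression tends to infinity as $y\downarrow\gamma$. It also does so as $y\to\infty$, and both limits are locally uniform in $\gamma$. Hence a minimizer $y_*>\gamma$ exists, and $\Gamma$ is continuous. Furthermore, $\gamma\le\Gamma(\gamma)\le2(1+\gamma)R(2\gamma)$, and the right side tends to zero with $\gamma$. Thus $\Gamma$ takes every positive value.

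**Theorem 4.** *Fix $\gamma$. There is $q_0>0$, independent of the network, such that the following hold for $q\le q_0$ and all $t\ge0$, with constants independent of $q$ and $w^o$.*

*(a) If $M_N>\Gamma(\gamma)$ and $\|w'\|^2\le qy_*\|w''\|^2$, then*

$$e^{-2t}\le W(t)\le e^{-at}.$$

*(b) If $M_N<\Gamma(\gamma)$, then for every unit vector $w^o$,*

$$a\,q\,e^{-Aq^ht}\le W(t)\le e^{-aq^ht}.$$

*Proof:* The argument is given in Appendix B. ∎

The critical network size is therefore $\frac\mu2\big(1+1/\Gamma(\gamma)\big)$. The condition on $w^o$ in (a) is typical. For $w^o$ uniform on the unit sphere, $\|w'\|^2/(q\|w''\|^2)\to\gamma<y_*$ in probability as $n\to\infty$.

**Corollary 1.** *For every $\mu\in(0,2)$ there is $\gamma$ with the following property. Fix any network with $N\ge2$. Take $q$ small, and then $n$ large and $\sigma$ small. For every $w^o$ as in Theorem 4(a), an isolated node reaches $\mathrm{MSD}\le q^2$ within $An\ln(1/q)$ iterations. For every unit vector $w^o$, the network with the same step size needs at least $anq^{-h}\ln(1/q)$ iterations.*

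*Proof:* Choose $\gamma$ with $M_2<\Gamma(\gamma)<M_1$. For the isolated node, (a) gives $W\le q^2/2$ at a time of order $\ln(1/q)$. For the network, (b) gives $W(t)\ge aq^{3/2}\ge2q^2$ whenever $t\le q^{-h}\ln(1/q)/(2A)$. Apply Theorem 3 with an error below $q^2/2$. ∎

In the published setting, the slowdown factor is thus at least of order $q^{-5}$.

### D. Some Insights

*Remark 1:* The terms in (12) that contain $\eta$ describe gradient noise. At an isolated node, this noise sustains the ordinary errors and so keeps the threshold high enough to admit bursts. Averaging divides it by $N$. The ordinary errors then decay faster, the threshold follows them down, and the bursts are treated as impulses.

Noise-free DNLMS has no such problem on any network, since $\lambda_1\sim1/((1+\gamma)n)$ for (11). The slowdown in Corollary 1 needs both the threshold and cooperation.

*Remark 2:* The number $M_N=\eta/(2-\eta)$ is the classical misadjustment of normalized LMS with step size $\eta$. On these inputs, Theorem 4 says that it cannot be lowered below $\Gamma(\gamma)$ without stalling. This applies whether one adds nodes or reduces $\mu$.

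*Remark 3:* Other acceptance rules face a similar conflict. Consider any rule that chooses $\chi_k(i)$ from the present and past errors of all nodes. Let $\xi_k(i)$ be a sequence that is usually zero, and compare two problems.

- Problem I has regressors $z$, parameter $w$ and impulsive noise $v+\xi$.
- Problem II has regressors $\mathrm{col}\{\xi,z\}$, parameter $\mathrm{col}\{1,w\}$ and noise $v$.

By induction in (2), the errors and decisions coincide until a sample with $\xi\ne0$ is accepted. Hence a rule that excludes every impulse in Problem I up to a given time leaves the first coefficient in Problem II at zero up to that time.

## V. Numerical Example

The constants above are not optimized, but a direct calculation shows the effect at the sizes simulated in [6]. Take the published setting with $L=32$, $N=20$ and $\mu=0.7$. Let $u$ be $\pm\sqrt{32}$ times a uniformly chosen coordinate vector, and let $w^o=\mathrm{col}\{1,0,\dots,0\}$. Allow any noise with $|v|\le0.1$, which includes a signal-to-noise ratio of 20 dB. With $P_u=0.99$, the factor (1) predicts that the transient halves within 25 iterations.

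Each entry of $\tilde w_{k,i}$ other than the first stays within $0.1/\sqrt{32}$ of zero, because its updates are convex combinations of such values. The corresponding errors are at most $0.2$ in magnitude. Until the first coefficient is updated somewhere, samples along that coordinate have $|e|$ within $0.1$ of $\sqrt{32}$. If $B$ is the set of their lags, accepting one requires

$$(\sqrt{32}-0.1)^2<\kappa^2\big[(\sqrt{32}+0.1)^2\Phi(1_B)+0.04\big].$$

This forces $U:=\Phi(1_B)/(1-\zeta^9)>1.6$, and hence $U^2-U>0.96$.

Let $H_j$ indicate that window $j$ is heavy, so that $\mathrm EH_j\le126/32^5$. The variable $U$ is a convex combination of the nine sums $U_c=\sum_j\zeta^{9j}H_{c+9j}$, each of which has independent terms. Moreover,

$$U_c^2-U_c\le\sum_{j\ne j'}\zeta^{9(j+j')}H_{c+9j}H_{c+9j'}.$$

Convexity and Markov's inequality give

$$\mathrm P\{U>1.6\}\le\frac{(126/32^5)^2}{0.96\,(1-\zeta^9)^2}<2\times10^{-9}.$$

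By a union bound, with probability at least $0.96$, all 20 nodes estimate the only nonzero coefficient as exactly zero throughout the first $10^6$ iterations. Without noise, the same holds for the sparse and proximal variants in [6], since their regularization steps leave the zero vector unchanged.

## VI. Conclusion

We have bounded the convergence time of D-NLMM with its actual median threshold, and shown that the bound has the best possible worst-case order. In the published setting, white inputs of kurtosis $K\in[4,L]$ can slow noise-free convergence by a factor of order $K^{12}$. For long filters with weak noise, cooperation among identical nodes can itself cause an unbounded slowdown. The favorable behavior observed for Gaussian inputs therefore cannot be guaranteed from the input covariance alone. Our proofs require independent regressors and an odd window. Tapped-delay-line inputs remain open.

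## Appendix A: Proof of Theorem 3

The reduction to a differential equation follows the high-dimensional approach to online learning [12], [13]. Here we must also control the network and the memory of the threshold. Constants in this appendix may depend on $q$ and $t_0$.

*Step 1: Regularity.* Let $F(\alpha,\alpha',\theta)=\alpha G(\theta/(\alpha+\alpha'))$, with $F=0$ when $\alpha=0$. Since $G(t)$, $G'(t)=\sqrt{t/(2\pi)}\,e^{-t/2}$ and $tG'(t)$ are bounded, $F$ is Lipschitz on $[0,\infty)^3$. If $e=e_1+e_2$ is a sum of independent centered Gaussians with variances $\alpha,\alpha'$, conditioning on $e$ gives

$$\mathrm E\{ee_11[e^2<\theta]\}=F(\alpha,\alpha',\theta). \tag{A.1}$$

For $P=(X,S)$, let $f(P,\theta)$ be the right side of (12) with $\rho_\beta$ replaced by $G(\theta/(S+\beta X))$. Its entries are linear combinations of $F(X,S,\theta)$, $F(S,X,\theta)$ and $F(S,0,\theta)$, so it is Lipschitz. By Lemma 1, so is the vector field of (12),

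$$\bar f(P)=\mathrm Ef\big(P,\Theta(\{g_j^2(S+b_jX)\})\big).$$

On the boundary of the nonnegative quadrant, this field does not point outward. Hence (12) has a unique global solution in that quadrant.

*Step 2: Agreement between nodes.* Write $Y=\mathcal O(\epsilon)$ if, for every fixed $p$, $(\mathrm E\|Y\|^p)^{1/p}\le A_p\epsilon$ for large $n$, uniformly in $i\le t_0n$, $w^o$ and $\sigma$. Chi-square moment bounds give

$$\|u\|^{-2}=\frac1{n(1+\gamma b)}+\mathcal O(n^{-3/2}).$$

The two blocks of $u$ have squared norms $\gamma bn+\mathcal O(\sqrt n)$ and $n+\mathcal O(\sqrt n)$. By (7) and convexity,

$$\max_k\|\tilde w_{k,i}\|^2\le1+A\sum_{t<i}\sum_k\nu_k^2(t)=\mathcal O(1).$$

If $x=\mathcal O(\epsilon)$ is independent of $u$, then $u^{\mathrm T}x=\mathcal O(\epsilon)$. Thus $e_k(i)=\mathcal O(1)$ and $\Delta_{k,i}=\mathcal O(n^{-1/2})$.

Let $\bar w_i=N^{-1}\sum_k\tilde w_{k,i}$. The entries of $C^j$ tend to $1/N$ geometrically, so

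$$\tilde w_{k,i}-\bar w_i=-\sum_{t<i}\sum_l\big([C^{i-t}]_{l,k}-1/N\big)\Delta_{l,t}=\mathcal O(n^{-1/2}). \tag{A.2}$$

*Step 3: One update.* Let $P_i=(X_i,S_i)=(\|\bar w_i'\|^2/q,\|\bar w_i''\|^2)$, where primes denote the two blocks. Write $e_k=e_k'+e_k''+v_k$, where $e_k'$ and $e_k''$ are the contributions of the blocks to $u_{k,i}^{\mathrm T}\tilde w_{k,i}$.

Expand the block norms of $\bar w_{i+1}=\bar w_i-N^{-1}\sum_k\Delta_{k,i}$. Cross terms between different nodes are $\mathcal O(n^{-3/2})$, because independent regressors have blockwise inner products $\mathcal O(\sqrt n)$. Using (A.2), we obtain

$$X_{i+1}-X_i=\frac{\mu}{nN}\sum_k\frac{\chi_kb_k}{q(1+\gamma)}\Big[-2e_ke_k'+\frac{\eta\gamma e_k^2}{1+\gamma}\Big]+\mathcal O(n^{-3/2}),$$

$$S_{i+1}-S_i=\frac{\mu}{nN}\sum_k\frac{\chi_k}{1+\gamma b_k}\Big[-2e_ke_k''+\frac{\eta e_k^2}{1+\gamma b_k}\Big]+\mathcal O(n^{-3/2}).$$

In particular, $P_{i+1}-P_i=\mathcal O(1/n)$.

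Condition on $\mathcal F_i$, on $b_k(i)$, and on the mixture component of the noise. Then $e_k',e_k'',v_k$ are independent centered Gaussians. Their variances are $b_kX_i+\mathcal O(n^{-1/2})$, $S_i+\mathcal O(n^{-1/2})$, and at most $\sigma^2$. With $\epsilon=\sigma+n^{-1/2}$, (A.1) and the Lipschitz property of $F$ give

$$\mathrm E\{P_{i+1}-P_i\mid\mathcal F_i\}=\frac{\mu}{nN}\sum_kf(P_i,\Theta_k(i))+\mathcal O(\epsilon/n). \tag{A.3}$$

*Step 4: Averaging the threshold.* We can write $u_{k,t}^{\mathrm T}\bar w_t=g_k(t)\sqrt{S_t+b_k(t)X_t}$, with $g_k(t)$ standard Gaussian and independent of $(\mathcal F_t,b_k(t))$. If the square root vanishes, take $g_k(t)$ to be the first entry of $z''$.

Let $J=\lceil\ln n/\ln(1/\zeta)\rceil$. For $i\ge J$ and $i-J\le t<i$,

$$e_k^2(t)=g_k^2(t)\big(S_{i-J}+b_k(t)X_{i-J}\big)+\mathcal O(\epsilon+J/n).$$

For fixed $k$, these $J$ pairs $(g_k(t),b_k(t))$ are i.i.d. and independent of $\mathcal F_{i-J}$. Lags beyond $J$ change $\Theta$ by $\mathcal O(\zeta^J)=\mathcal O(1/n)$. Lemma 1 and (A.3) now yield

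$$\mathrm E\{P_{i+1}-P_i\mid\mathcal F_{i-J}\}=\frac\mu n\bar f(P_{i-J})+\mathcal O\Big(\frac{\epsilon+J/n}{n}\Big).$$

After these conditional means are subtracted, the increments are $\mathcal O(1/n)$, and they are orthogonal when their indices differ by more than $J$. Their partial sums therefore have root-mean-square norm at most $A\sqrt{J/n}$. Consequently,

$$P_i=P_0+\frac\mu n\sum_{t<i}\bar f(P_t)+E_i,\qquad(\mathrm E\|E_i\|^2)^{1/2}\le A\big(\sigma+\sqrt{J/n}\big).$$

Gronwall's inequality gives the same bound for $P_i-(X,S)(\mu i/n)$. Finally, (A.2) gives $\mathrm{MSD}(i)=\mathrm E\{qX_i+S_i\}+O(1/n)$. ∎

## Appendix B: Proof of Theorem 4

A related transition at a critical step size occurs in online independent component analysis [13]. We find the present one by following $y=X/S$ and $\omega=S/(X+S)=1/(1+y)$.

*Step 1: Acceptance estimates.* By homogeneity, $\rho_0$ and $\rho_1$ depend on $(X,S)$ only through $y$. Both $G$ and $\Theta$ are nondecreasing and Lipschitz, so

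$$0\le\rho_0-\bar\rho(0)\le Aqy,\qquad0\le\rho_1-\bar\rho(y)\le Aq. \tag{B.1}$$

Also, $\rho_1=\mathrm EG\big(\Theta(\{g_j^2(b_j+\omega(1-b_j))\})\big)$. A window of the sequence $\{b_jg_j^2\}$ has median zero unless it contains $h$ bursts. By (4), $\mathrm E\,\Theta(\{b_jg_j^2\})\le Aq^h$. On the event $b_1=\dots=b_h=1$, (4) gives $\Theta(\{b_jg_j^2\})\ge\kappa^2(1-\zeta)\min_{j\le h}g_j^2$. Hence

$$aq^h\le\rho_1\le A(\omega+q^h). \tag{B.2}$$

*Step 2: Reduced equations.* From (12),

$$\dot W=-(2-\eta)\Big[(1-q)\rho_0S+\frac{q\rho_1}{1+\gamma}(X+S)\Big], \tag{B.3}$$

and, when $S>0$,

$$\dot y=(1-q)(2-\eta)\rho_0y-\frac{\rho_1}{1+\gamma}\Big[2y-\frac{\eta\gamma(1+y)}{1+\gamma}\Big]+\frac{q\rho_1y}{1+\gamma}\Big[2-\frac{\eta(1+y)}{1+\gamma}\Big]. \tag{B.4}$$

By (B.1), as $q\to0$ with $y$ fixed, the right side of (B.4) tends to

$$Q(y)=\frac{(2-\eta)\bar\rho(y)}{1+\gamma}\Big[yR(y)-M_N\frac{y-\gamma}{1+\gamma}\Big].$$

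*Step 3: Part (a).* If $M_N>\Gamma(\gamma)$, then $Q(y_*)<0$. Only finitely many $N$ satisfy this condition. For small $q$, all of them have $\dot y<0$ at $y=y_*$.

Since $\dot S\ge-2S$, the variable $S$ stays positive. Thus $y(0)\le y_*$ implies $y(t)\le y_*$, and so $S\ge W/(1+qy_*)$, at all times. Now (B.3), together with $\rho_0\ge\bar\rho(0)$ and $\rho_0,\rho_1\le1$, gives $-2W\le\dot W\le-aW$.

*Step 4: Part (b).* The upper bound follows from (B.3), $\rho_0\ge\bar\rho(0)$ and (B.2).

For the lower bound, $M_N<\Gamma(\gamma)$ implies $Q>0$ on $[0,\infty)$. Moreover, $Q(y)/y\to(2-\eta)\bar\rho(0)$ as $y\to\infty$. Hence $Q(y)\ge2\delta(1+y)$ for some $\delta>0$ independent of $q$.

We also have $Q(y)\ge\delta_0y$ with $\delta_0>0$ common to all $N$ in case (b). On $(0,\gamma]$, this follows from $Q(y)/y\ge(2-\mu)\bar\rho(\gamma)\gamma/(1+\gamma)$. On $[\gamma,\infty)$, it follows because $Q$ increases with $N$.

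Suppose that $\omega\ge q^h$. Then $(1+y)\rho_1\le A$ by (B.2). The first bracket in (B.4) is at most $2y$, so (B.1) gives

$$\dot y\ge Q(y)-Aqy,$$

where $A$ does not depend on $N$. If $Aq\le\delta_0/2$, then $\dot y\ge Q(y)/2\ge\delta(1+y)$, which means $\dot\omega\le-\delta\omega$. Therefore, from any initial state,

$$\omega(t)\le e^{-\delta t}+q^h.$$

Finally, (12) and (B.2) give

$$\frac{d}{dt}\ln(X+S)\ge-2(\rho_1+\omega)\ge-A\big(e^{-\delta t}+q^h\big).$$

Since $X(0)+S(0)\ge1$ and $W\ge q(X+S)$, integration yields $W(t)\ge q\,e^{-A/\delta}e^{-Aq^ht}$. ∎

## References

[1] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[2] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, 2012.

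[3] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[4] Y. Zou, S.-C. Chan, and T.-S. Ng, "Least mean M-estimate algorithms for robust adaptive filtering in impulse noise," *IEEE Trans. Circuits Syst. II*, vol. 47, 2000.

[5] S. C. Chan and Y. Zhou, "On the performance analysis of the least mean M-estimate and normalized least mean M-estimate algorithms with Gaussian inputs and additive Gaussian and contaminated Gaussian noises," *J. Signal Process. Syst.*, vol. 60, 2010.

[6] Y. Yu, H. He, T. Yang, X. Wang, and R. C. de Lamare, "Study of diffusion normalized least mean M-estimate algorithms," arXiv:2004.08998, 2020.

[7] P. J. Rousseeuw and A. M. Leroy, *Robust Regression and Outlier Detection*. Wiley, 1987.

[8] J. Haddock, D. Needell, E. Rebrova, and W. Swartworth, "Quantile-based iterative methods for corrupted systems of linear equations," *SIAM J. Matrix Anal. Appl.*, vol. 43, pp. 605–637, 2022.

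[9] J.-F. Cai, J. Chen, A. Ma, and T. Wu, "On the subsample size of quantile-based randomized Kaczmarz," arXiv:2507.15185, 2025.

[10] E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell, and T. Wu, "Quantile randomized Kaczmarz for streaming linear systems with Massart noise," arXiv:2608.27968, 2026.

[11] A. H. Sayed, *Adaptive Filters*. Wiley, 2008.

[12] D. Saad and S. A. Solla, "Exact solution for on-line learning in multilayer neural networks," *Phys. Rev. Lett.*, vol. 74, 1995.

[13] C. Wang and Y. M. Lu, "The scaling limit of high-dimensional online independent component analysis," in *Proc. NIPS*, 2017.
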